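# A short proof of single-copy stabilizer learning under correlated diagonal noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schubr proved that an unknown $n$-qubit stabilizer state can be recovered exactly under correlated diagonal noise, provided its signed stabilizer expectations are at least $2^{-(\log_2 n)^\gamma}$ for a fixed $\gamma<1$. Recovery takes $O(n^{1+\varepsilon})$ single copies, polynomial quantum work and $2^{O(n/\log\log n)}$ classical time. We give a simpler, self-contained proof. Independent trials on the raw input produce $O(\log n)$ random stabilizers. With high probability they reject every corrupted copy in a fresh batch, so a noiseless learner finishes the job. No conditioned states, validation copies or noise-tolerant learner are needed, and both subroutines are proved in full. A small variation replaces the positivity promise by an eigenvalue gap.

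**Keywords.** stabilizer states; single-copy measurements; Pauli noise; noisy parity.

**2020 Mathematics Subject Classification.** 81P68, 68Q32.

## 1 Model and main results

The proof rests on two observations. When commuting Paulis are measured, the Fourier coefficients of the outcome distribution are Pauli expectations, so one dataset can reveal a stabilizer, certify it and give its sign. And diagonal noise is a classical mixture, so a filter that rejects every corrupted copy leaves exact copies of the target.

Write $W_g$ for the Hermitian Pauli with label $g\in\mathbb F_2^{2n}$. The target $|s_0\rangle$ is an unknown stabilizer state. Its stabilizers are $G_v=\pm W_v$, where $v$ ranges over a Lagrangian subspace $S$. Index their joint eigenbasis by the linear functionals $z:S\to\mathbb F_2$, called syndromes, so that $G_v|s_z\rangle=(-1)^{z(v)}|s_z\rangle$. The learner receives independent copies of

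$$\rho=\sum_z p_z|s_z\rangle\langle s_z|,\tag{1}$$

where the distribution $p$ is unknown. It processes one copy at a time, using Clifford gates and computational-basis measurements that may depend on earlier outcomes. Every copy counts, including rejected ones.

Logarithms are binary unless written $\ln$. Put $\mu=2^{-(\log n)^\gamma}$. The promise is

$$f(v):=\operatorname{Tr}(\rho G_v)\ge\mu\qquad(v\in S).\tag{2}$$

**Theorem 1.1** (Schubr [1, Theorem 1.1])**.** *Fix $\varepsilon>0$, $\gamma\in(0,1)$ and $\delta\in(0,1/3)$. Given (1) and (2), a single-copy learner outputs signed stabilizer generators of $|s_0\rangle$ with probability at least $1-\delta$. It uses $O(n^{1+\varepsilon})$ copies, polynomially many quantum operations and $2^{O(n/\log\log n)}$ classical time. The implied constants depend only on $\varepsilon,\gamma,\delta$.*

In [1] the learner is also handed a floor $\mu_0\ge\mu$ for $f$. Ours does not need it.

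Expanding $|s_z\rangle\langle s_z|=2^{-n}\sum_v(-1)^{z(v)}G_v$ gives, as in [1],

$$p_0=2^{-n}\sum_{v\in S}f(v),\qquad p_0-p_z=2^{1-n}\sum_{v:\,z(v)=1}f(v)\quad(z\ne0).\tag{3}$$

Both are averages of $f$, so (2) makes both at least $\mu$. The second consequence turns out to be enough.

**Theorem 1.2** (An eigenvalue gap suffices)**.** *Theorem 1.1 remains true if (2) is replaced by $p_0-p_z\ge\mu$ for all $z\neq0$.*

This hypothesis is strictly weaker. The two-qubit weights $2/5,\,3/10,\,3/10,\,0$ have gap $1/10$, while one $f(v)$ equals $-1/5$. Appending noiseless qubits preserves both numbers.

Sections 2–4 prove Theorem 1.1. Section 5 proves Theorem 1.2.

### 1.1 Relation to earlier work

The overall plan comes from [1], which extends a white-noise result by the same author: find well-spread stabilizers by solving noisy parity, filter with them, and finish with a learner of Bittel, Eisert, Gong, Mele and Schatzki [2]. We replace each of the four parts of its proof.

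| In [1] | Here |
|---|---|
| Filtering between attempts, with a conditioning lemma, logical decoding and contraction of odds (Lemmas 2.1, 3.3) | Independent trials on $\rho$ and a union bound |
| A star measurement, a Clifford symmetry argument, and masked solver calls over axes, intercepts and noise rates (Lemmas 3.1, 3.2) | Random commuting Paulis, one count and one solver call per trial |
| Validation on fresh copies, and coupling of capped to uncapped processes (Section 4) | A threshold test on the same data, and a fixed number of copies |
| The tolerant learner [2, Theorem III.1], which rests on a birth–death chain, drift concentration and classical shadows | The noiseless learner [2, Theorem II.1] |

The price is $O(\log n)$ trials in place of $O(\log(1/\mu))$, which the factor $n^\varepsilon$ absorbs.

Neither subroutine in Section 2 is new. We prove them so that nothing is left to a citation. Proposition 2.1 is Lyubashevsky's sample amplification [4] followed by the Blum–Kalai–Wasserman algorithm [3]. Basing the amplification on small Fourier coefficients follows Kopparty and Saraf [5]. Proposition 2.2 is the algorithm and argument of [2, Theorem II.1], written without coordinates.

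Finding stabilizers inside a random Lagrangian is the single-copy method of [6, 7], and Lemma 3.1 is a variant of the intersection estimates in [6, 7, 8]. With two-copy measurements, noisy parity appears in [9], and [10] isolates a stabilizer by a random restriction and decodes it in the style of [3]. Postselecting on learned stabilizers appears in [11]. Separating syndromes by random parities goes back to [12].

## 2 Notation and two subroutines

We may assume $\varepsilon\le1$. We prove success probability $1-o(1)$, uniformly over the allowed inputs, and take $n$ large throughout. For the finitely many remaining $n$, the target is the top eigenvector of $\rho$ with gap at least $\mu$. Pauli tomography to constant accuracy then picks it out of the finite set of stabilizer states, with failure probability $\delta$, at constant cost.

Let $N$ be the least power of two with $N\ge n^{1+\varepsilon/2}$, and let $\tau=n^{-\varepsilon/5}$. Since $\mu=n^{-o(1)}$,

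$$\tau<\mu/4,\qquad N\mu\ge34n,\qquad N\tau^2\ge n^{1+\varepsilon/10},\qquad N\le2n^{3/2}.\tag{4}$$

For a distribution $\nu$ on $\mathbb F_2^m$, write $\widehat\nu(u)=\mathbb E_{x\sim\nu}(-1)^{u\cdot x}$. These coefficients multiply when independent samples are added. Hoeffding's inequality says that the mean of $L$ independent $\pm1$ variables is more than $t$ from its expectation with probability at most $2e^{-Lt^2/2}$.

A Pauli can be measured with $O(n)$ Clifford gates and one single-qubit measurement, leaving its eigenvectors undisturbed. Suppose commuting Hermitian Paulis $P_1,\dots,P_n$ are measured on a state $\sigma$, with outcomes $(-1)^{x_i}$. Then

$$\mathbb E(-1)^{u\cdot x}=\operatorname{Tr}(\sigma P^u),\qquad P^u:=\prod_iP_i^{u_i}.\tag{5}$$

If $g\notin S$, then $W_g$ anticommutes with some $G_v$. Hence

$$\langle s_z|W_g|s_z\rangle=0\ \text{ for all }z,\qquad\operatorname{Tr}(\rho W_g)=0\qquad(g\notin S).\tag{6}$$

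**Proposition 2.1** (Finding an isolated Fourier coefficient [3, 4, 5])**.** *There is a randomized algorithm that takes a list of $N$ vectors in $\mathbb F_2^n$ and returns a vector in time $2^{O(n/\log\log n)}$, with the following guarantee. Suppose the empirical distribution $\nu$ of the list satisfies, for some $u_*\neq0$,*

$$|\widehat\nu(u_*)|\ge\mu/4,\qquad|\widehat\nu(u)|\le\tau\quad(u\ne0,u_*).\tag{7}$$

*Then the output is $u_*$ with probability $1-o(1)$.*

*Proof.* For nonzero $u\in\mathbb F_2^m$, let $D(u,\lambda)$ be the distribution $2^{-m}(1+\lambda(-1)^{u\cdot x})$. Its Fourier coefficients are $1$ at $0$, $\lambda$ at $u$, and zero elsewhere. Put

$$k=\Big\lceil\frac{10n}{\varepsilon\log n}\Big\rceil,\qquad a=\Big\lfloor\frac{1-\gamma}2\log\log n\Big\rfloor,\qquad b=\lceil n/a\rceil,\qquad\lambda=\widehat\nu(u_*)^k.$$

Then $\tau^k\le4^{-n}$. Also $|\lambda|^{2^a}\ge2^{-b}$, because

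$$2^a\log(1/|\lambda|)\le2^ak\log(4/\mu)=O\big(n/(\log n)^{(1-\gamma)/2}\big)=o(b).$$

*Making samples.* A sum of $k$ independent draws from the list has Fourier coefficients $\widehat\nu(u)^k$. By Fourier inversion, its law differs from $D(u_*,\lambda)$ by at most $4^{-n}$ at each point, hence by at most $2^{-n}$ in total variation. We use $a2^{4b}=2^{o(n)}$ such sums. At a cost of $o(1)$ in probability, we may treat them as independent samples from $D(u_*,\lambda)$.

*Removing blocks.* Split the coordinates into $a$ blocks of size at most $b$. For each block $B$, start with $2^{4b}$ samples and remove the other blocks one at a time. To remove a block from $L$ samples, look only at that block and pair up samples that agree on it. At most $2^b$ stay unpaired. Keep $L/4$ of the pairs, replace each by its sum, and delete the block. At least $2^{4b-2a}\ge2^{3b}$ samples are present at all times, so there are always enough pairs.

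Suppose the samples before a removal are independent with law $D((u',u''),\eta)$, where $u'$ is the part on the removed block and $u''\neq0$. Condition on the values of all samples on that block. The remainders stay independent, and a sample with block value $y$ has remainder of law $D(u'',(-1)^{u'\cdot y}\eta)$. The signs within a pair agree, so the sums are independent with law $D(u'',\eta^2)$.

*Reading off $u_*$.* Let $w_B\in\mathbb F_2^B$ be a nonzero vector at which the empirical Fourier coefficient of the final samples has largest magnitude. If $u_*|_B\neq0$, those samples have law $D(u_*|_B,\lambda^{2^{a-1}})$, whose coefficient at $u_*|_B$ has magnitude at least $2^{-b}$. By Hoeffding, all empirical coefficients on all such blocks are accurate to $2^{-b}/3$, except with probability $a2^{b+1}e^{-2^b/18}=o(1)$. Then $w_B=u_*|_B$ whenever $u_*|_B\ne0$.

So $u_*$ is among the $2^a-1$ nonzero vectors that equal $0$ or $w_B$ on each block $B$. Return the one that maximizes $|\widehat\nu|$. By (7) and $\tau<\mu/4$, it is $u_*$. The running time is $2^{O(b)}$ on every input. □

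**Proposition 2.2** (Noiseless learning [2])**.** *From $17n$ copies of $|s_0\rangle$, a polynomial-time single-copy learner finds signed stabilizer generators with probability $1-o(1)$.*

*Proof.* Maintain a Lagrangian $M$, initially arbitrary. In each round, take a basis $g_1,\dots,g_n$ of $M$ and measure the $W_{g_i}$ on two copies in turn, with outcomes $x$ and $x'$. Define a linear functional on $M$ by $d(\sum_iu_ig_i)=u\cdot(x+x')$. By (5) and (6),

$$\mathbb E(-1)^{d(g)}=\langle s_0|W_g|s_0\rangle^2=\mathbf 1[g\in S].$$

So $d$ vanishes on $M\cap S$. If $M\ne S$, then $d\ne0$ with probability at least $1/2$.

If $d=0$, keep $M$. Otherwise let $K=\ker d$, so that $K\cap S=M\cap S$. The space $K^\perp/K$ has dimension two, so exactly three Lagrangians contain $K$. Replace $M$ by one of the other two, chosen uniformly. Both contain $M\cap S$. Moreover $K^\perp\cap S=(K+S)^\perp$ has dimension $\dim(K\cap S)+1$, so it contains some $v\notin M$. One of the two choices is $K+\langle v\rangle$.

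Thus $\dim(M\cap S)$ never falls, and it rises with probability at least $1/4$ in each round until $M=S$. After $8n$ rounds, $M\neq S$ has probability at most $\mathbb P(\operatorname{Bin}(8n,1/4)<n)=o(1)$. Measuring a basis of $M=S$ on one more copy gives the signs. □

## 3 A random stabilizer from one measurement basis

A *trial* uses $N$ copies of $\rho$ and returns a signed Pauli $Q$.

1. For $i=1,\dots,n$, draw $g_i$ uniformly from $\{g_1,\dots,g_{i-1}\}^\perp\subseteq\mathbb F_2^{2n}$. Put $P_i=W_{g_i}$.
2. Measure $P_1,\dots,P_n$ on each copy. Let $\nu$ be the empirical distribution of the outcomes.
3. Run Proposition 2.1 on the outcomes to get a vector $u$. If $|\widehat\nu(u)|>\tau$, return $Q=\operatorname{sgn}(\widehat\nu(u))\,P^u$. Otherwise return $Q=I$.

**Lemma 3.1** (Isolation)**.** *Fix a nonzero $v\in S$. With probability at least $2^{-n-2}$, the $g_i$ form a basis of a Lagrangian $M$ with $M\cap S=\{0,v\}$.*

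*Proof.* Such $M$ correspond to the Lagrangians of $v^\perp/\langle v\rangle$ transverse to $S/\langle v\rangle$. In symplectic coordinates these are the graphs of symmetric $(n-1)\times(n-1)$ matrices, so there are $2^{n(n-1)/2}$ of them. Each $M$ has $2^{n^2}\prod_{j=1}^n(1-2^{-j})\ge2^{n^2-2}$ ordered bases. Each ordered basis is drawn with probability $\prod_{i=0}^{n-1}2^{-(2n-i)}=2^{-2n^2+n(n-1)/2}$. The product of these three numbers is at least $2^{-n-2}$. □

**Lemma 3.2** (Output of a trial)**.** *For every state of the form (1):*

*(i) $\operatorname{Tr}(\rho Q)>0$, except with probability at most $2^{-n}$;*

*(ii) $\mathbb P(Q=G_v)\ge2^{-n-3}$ for every nonzero $v\in S$ with $f(v)\ge\mu/2$.*

*Proof.* Fix the $g_i$. By (5), Hoeffding and (4), the event

$$|\widehat\nu(u)-\operatorname{Tr}(\rho P^u)|\le\tau\quad\text{for all }u\in\mathbb F_2^n\tag{8}$$

fails with probability at most $2^{n+1}e^{-N\tau^2/2}\le2^{-n}$. On this event, $|\widehat\nu(u)|>\tau$ forces $\operatorname{Tr}(\rho P^u)$ to be nonzero with the same sign as $\widehat\nu(u)$. This proves (i).

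For (ii), fix $g_i$ as in Lemma 3.1, and let $u_*$ be the coordinate vector of $v$ in this basis. Then $P^{u_*}=\pm G_v$, and (6) gives $\operatorname{Tr}(\rho P^u)=0$ for all $u\neq0,u_*$. So (8) implies (7). Step 3 then finds $u_*$ with probability $1-o(1)$. It returns whichever of $\pm G_v$ has positive mean, namely $G_v$. Hence $Q=G_v$ with probability at least $1/2$ for these $g_i$, and Lemma 3.1 gives (ii). □

## 4 One filter and the copy count

*Proof of Theorem 1.1.* Run $T=\lceil32\ln n\rceil$ independent trials, obtaining $Q_1,\dots,Q_T$. Take $N$ further copies, one at a time, and measure $Q_1,\dots,Q_T$ on each. If all outcomes are $+1$, pass the copy straight to the learner of Proposition 2.2. Return that learner's answer, or report failure if it receives too few copies.

By (1), we may regard each of these $N$ copies as a pure state $|s_z\rangle$, with the hidden syndromes drawn from $p$ independently of each other and of the trials. Each of the following holds with probability $1-o(1)$.

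**(a) Every $Q_t$ is a stabilizer $G_v$.** By (2) and (6), the $G_v$ are the only signed Paulis with positive mean. By Lemma 3.2(i), the failure probability is at most $T2^{-n}$.

**(b) For every copy with $z\ne0$, some $Q_t$ is a $G_v$ with $z(v)=1$.** A nonzero $z$ has $2^{n-1}$ such $v$. By Lemma 3.2(ii), each trial returns one of them with probability at least $1/16$. The failure probability is at most $N(15/16)^T\le Nn^{-2}=o(1)$.

**(c) At least $17n$ copies have $z=0$.** Their number is binomial with mean $Np_0\ge N\mu\ge34n$, by (3) and (4). Chebyshev's inequality bounds the failure probability by $O(1/n)$.

Condition on trial outputs and syndromes satisfying (a)–(c). The filter passes exactly the copies with $z=0$ and leaves them undisturbed. The learner therefore receives at least $17n$ exact copies of $|s_0\rangle$, and succeeds with probability $1-o(1)$.

Every run uses at most $(T+1)N=O(n^{1+\varepsilon/2}\log n)=O(n^{1+\varepsilon})$ copies, with at most $n+T$ Pauli measurements on each. The classical work is $T$ calls to Proposition 2.1 and polynomial-time linear algebra, so it takes time $2^{O(n/\log\log n)}$. □

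## 5 Recovery from an eigenvalue gap

Without (2), a trial may return $-G_v$. We therefore filter on the most common outcome string instead of the all-plus string.

*Proof of Theorem 1.2.* Run $T=\lceil128\mu^{-1}\ln n\rceil$ trials. Measure $Q_1,\dots,Q_T$ on a first batch of $N$ copies and record the most common outcome string. Measure them on a second batch of $N$ copies, and pass those showing the recorded string to Proposition 2.2.

By Lemma 3.2(i) and (6), every $Q_t$ has the form $\pm G_v$, except with probability $T2^{-n}$. The measurements then disturb no $|s_z\rangle$, and the outcome string is a function of $z$.

Fix syndromes $z\ne z'$. By (3), the average of $f$ over the $2^{n-1}$ vectors with $z(v)\ne z'(v)$ is $p_0-p_{z+z'}\ge\mu$. Since $f\le1$, at least a fraction $\mu/2$ of these vectors have $f(v)\ge\mu/2$. By Lemma 3.2(ii), each trial separates $z$ from $z'$ with probability at least $\mu/32$. All $T$ trials fail to do so with probability at most $n^{-4}$. The two batches contain at most $8n^3$ pairs of copies. So with probability $1-o(1)$, two copies show the same string exactly when they have the same syndrome.

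By Chebyshev's inequality, the probability that some $z$ has frequency at least $\mu/2$ away from $p_z$ in the first batch is at most $\sum_z4p_z/(N\mu^2)=o(1)$. Outside this event, $0$ is the unique most frequent syndrome. The filter then passes exactly the second-batch copies with $z=0$. Since $p_0\ge\mu$, statement (c) above still applies, and Proposition 2.2 recovers the target.

The number of copies is $(T+2)N=n^{1+\varepsilon/2+o(1)}$. The other resource bounds follow as in Section 4. □

## 6 Scope

Beyond the stabilizer formalism and linear algebra, the proofs use only Fourier inversion and the inequalities of Hoeffding and Chebyshev. The resource bounds hold on every run. As in [1], the statements are asymptotic for fixed $\varepsilon,\gamma,\delta$, and gates and readout are ideal. Diagonality is used in (6) and in the hidden-syndrome argument, so the fully agnostic question of [2] is not addressed. We do not revisit the separate polynomial-time results of [1].
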